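# Convex Stochastic Problems of Bolza Type over an Infinite Horizon: Sharp Recourse Rates for Integrable Costates

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets characterized the solutions of convex stochastic Bolza problems with finitely many periods by means of integrable costates. We extend their theorem to one-sided, two-sided and stationary problems with infinitely many periods, under a feasibility condition that is uniform in time. Their bounded recourse condition is no longer enough, because the size of the recourse must also be controlled. For problems with summable costs and uniform interior feasibility, we determine exactly which growth rates $\rho_t\ge1$ can be allowed. The Euler–Lagrange relation is necessary for all such problems if and only if $\liminf\rho_t^{1/t}=1$. A finite infimum always equals the dual maximum if and only if $\sum 1/\rho_t=\infty$. We also bound the costates with constants independent of the horizon.

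## 1. INTRODUCTION

A problem of Bolza type asks for a path that minimizes the sum of an endpoint cost and a running cost depending on position and velocity. In the stochastic, discrete time version of Rockafellar and Wets [16], the functional

$$l(Ex_0,Ex_T)+E\sum_{t=1}^T L_t(\omega,x_{t-1},\Delta x_t),\qquad \Delta x_t=x_t-x_{t-1},\tag{1.1}$$

is minimized over bounded nonanticipative processes. Their main result [16, Theorem 5] says that, under bounded recourse, interior feasibility and a measurability condition on the state constraints, every solution satisfies an Euler–Lagrange relation with an integrable costate. We ask what becomes of this theorem when there is no last period.

Let the time set $\mathbb T$ be $\{0,\dots,T\}$ with $T\ge1$, or $\mathbb N=\{0,1,\dots\}$, or $\mathbb Z$. Put $\mathbb T'=\{t\in\mathbb T\mid t-1\in\mathbb T\}$. Information is given by increasing $\sigma$-fields $\mathcal G_t$ in a probability space $(\Omega,\mathcal A,\mu)$, with conditional expectations $E^t$. Let $X_t=\mathcal L^\infty(\Omega,\mathcal G_t,\mu;\mathbb R^n)$. A *process* is a sequence $x=(x_t)_{t\in\mathbb T}$ with $x_t\in X_t$. It is *bounded* if $\sup_t\|x_t\|<\infty$.

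For $t\in\mathbb T'$, $L_t$ is a proper convex $\mathcal G_t$-normal integrand that has an integrable lower bound on each bounded subset of $\mathbb R^n\times\mathbb R^n$. Write

$$f_t(\omega,u,v)=L_t(\omega,u,v-u),\qquad Z_t(\omega)=\{u\mid f_t(\omega,u,v)<\infty\text{ for some }v\},$$

$$I_t(u,v)=E\{f_t(\omega,u,v)\}\quad(u,v\in X_t),\qquad x_t^-=x_{t-1}.$$

The functional $I_t$ is convex. By Fatou's lemma, it is lower semicontinuous along uniformly bounded sequences converging in probability.

The endpoint function $l$ is proper, convex and lower semicontinuous. We treat it as the cost of period $0$:

$$\begin{aligned}
x_0^-&=Ex_T,& I_0(u,v)&=l(Ev,u)&&\text{if }\mathbb T\text{ is finite},\\
x_0^-&=0,& I_0(0,v)&=l(Ev)&&\text{if }\mathbb T=\mathbb N.
\end{aligned}$$

There is no endpoint function when $\mathbb T=\mathbb Z$. In all cases put $I_t[x]=I_t(x_t^-,x_t)$, and call $x$ *feasible* if every $I_t[x]$ is finite.

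The total cost may diverge. We therefore call a feasible $x$ *minimal* if

$$\limsup_{N\to\infty}\sum_{|t|\le N}\big(I_t[x+d]-I_t[x]\big)\ge0\tag{1.2}$$

for every *exponentially decaying* process $d$, meaning that $\|d_t\|=O(\theta^{|t|})$ for some $\theta\in(0,1)$. For finite $\mathbb T$ this is optimality in (1.1). For infinite $\mathbb T$ it follows from optimality for a convergent total cost, from overtaking optimality, and from Brock's weak maximality [4].

The hypotheses of [16] can be stated for any horizon.

**(H1)** For each $t\in\mathbb T'$, $Z_t$ is $\mathcal G_{t-1}$-measurable, and $L_t$ has an integrable upper bound on the part of its effective domain lying in any given ball. For each $\rho>0$ there is $\psi_t(\rho)>0$ such that, almost surely, every $u\in Z_t(\omega)$ with $|u|\le\rho$ admits $v\in Z_{t+1}(\omega)$ with $|v|\le\psi_t(\rho)$ and $f_t(\omega,u,v)<\infty$. Here $Z_{T+1}=\mathbb R^n$.

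**(H2)** There are a bounded feasible process $\hat x$, a number $\delta>0$ and integrable functions $\alpha_t$ such that, almost surely, $f_t(\omega,u,v)\le\alpha_t(\omega)$ whenever $t\in\mathbb T'$, $|u-\hat x_{t-1}(\omega)|\le\delta$ and $|v-u-\Delta\hat x_t(\omega)|\le\delta$.

On $\mathbb N$ these hypotheses do not yield the Euler–Lagrange relation, even for a scalar problem with discounted quadratic cost (Section 6). Our main result, Theorem 2, recovers the relation when the recourse grows more slowly than an explicit geometric rate and the cost margins grow subexponentially. Its feasibility hypothesis is weaker than (H2), and it contains [16, Theorem 5]. Theorems 3 and 4 give dual attainment for summable and for stationary problems. Theorem 5 shows that the rates for summable problems cannot be improved. All these necessity and attainment results require a feasibility margin that is uniform in time.

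The usual route to integrable multipliers finds them first in $(\mathcal L^\infty)^*$ and then removes their singular parts by induction over the periods [15]. Flåm [6] obtained strong duality without compactness or induction. The most general finite-horizon results we know are those of Pennanen and Perkkiö [9, 10], which allow equality constraints and unbounded strategies and need no primal solution. We do not claim to contain those results. For finite $T$, our contribution is the estimate uniform in $T$. The recent study [2] of value functions works with finite $T$ under the hypotheses of [16].

Over an infinite horizon, Dempster [5] studied multiplier rules for abstract programs. Integrable supporting prices are also classical in stochastic growth theory; see Radner [12], Zilcha [19], Arkin and Evstigneev [3] and Papageorgiou [8]. The growth models have an order structure, with monotonicity assumptions such as free disposal, and none is assumed here. We know of no earlier determination of the admissible recourse rates.

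Our argument sorts the singular part of a multiplier by the period in which it first appears, follows each piece forward in time, and shows that the piece dies out. It builds on the Yosida–Hewitt theorem [18] and on the splitting of integral functionals in [14, 9]. The feasibility condition is of Robinson's type [13]. The iteration in the proof of Theorem 2 is that of Lyusternik and Graves [7], and the idea of deriving exponential estimates from bounded responses to bounded inputs goes back to Perron [11].

## 2. SUFFICIENT CONDITIONS FOR OPTIMALITY

Following [16], a *costate* is a sequence $p=(p_t)_{t\in\mathbb T}$ of integrable $\mathbb R^n$-valued functions such that $p_{t-1}$ is $\mathcal G_t$-measurable for $t\in\mathbb T'$. We also require $E^0p_0$ to be constant if $\mathbb T\ne\mathbb Z$, and $p_T$ to be constant if $\mathbb T$ is finite. Set $p_{-1}=p_T$ for finite $\mathbb T$, and $p_{-1}=0$ for $\mathbb T=\mathbb N$.

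A sequence $c_t\ge0$ is *tempered* if $\sum_t\theta^{|t|}c_t<\infty$ for every $\theta\in(0,1)$.

**THEOREM 1.** *A feasible process $x$ is minimal if there is a costate $p$, with $E|p_t|$ tempered, such that*

a) $(E^0p_0,-p_T)\in\partial l(Ex_0,Ex_T)$ *if $\mathbb T$ is finite, and* $E^0p_0\in\partial l(Ex_0)$ *if $\mathbb T=\mathbb N$;*

b) $(E^t\Delta p_t,E^tp_t)\in\partial L_t(\omega,x_{t-1},\Delta x_t)$ *a.s. for every $t\in\mathbb T'$.*

*Proof of Theorem 1.* Relation (b) is equivalent to

$$(-p_{t-1},E^tp_t)\in\partial f_t(\omega,x_{t-1},x_t)\quad\text{a.s.}\tag{2.1}$$

Hence $I_t[x+d]-I_t[x]\ge E\{p_t\cdot d_t\}-E\{p_{t-1}\cdot d_{t-1}\}$ for $t\in\mathbb T'$. On summing, the right sides telescope, and (a) cancels the terms at the finite endpoints. The remaining terms tend to zero when $d$ decays exponentially. □

For the converse we need multipliers that may fail to be integrable. For $t\in\mathbb T'$, let $Y_t\subset X_t$ be the linear span of $X_{t-1}$ and the first components of the elements of $\operatorname{dom}I_t$. Put $Y_0=\mathbb R^n$ for finite $\mathbb T$, and $Y_0=\{0\}$ for $\mathbb T=\mathbb N$. A *disturbance* is a sequence $y$ with $y_t\in Y_t$.

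A *generalized costate* $\pi$ consists of functionals $\pi_t\in X_t^*$ for $t\in\mathbb T'$, together with $\pi_0\in Y_0^*$ if $\mathbb T\neq\mathbb Z$. For finite $\mathbb T$ put $\langle\pi_{T+1},v\rangle=\pi_0\cdot Ev$. The *defects* of $\pi$ at a feasible $x$ are

$$e_t(\pi)=\sup_{(u,v)\in\operatorname{dom}I_t}\big\{\langle\pi_t,u-x_t^-\rangle-\langle\pi_{t+1},v-x_t\rangle-I_t(u,v)+I_t[x]\big\}\ge0.\tag{2.2}$$

A costate $p$ defines a generalized costate by $\pi_t=-p_{t-1}$, and we write $e_t(p)$ for its defects.

We use the *interchange rule* [17, Theorem 14.60]: the infimum over $\mathcal L^\infty$ of the expectation of a normal integrand, if it is less than $+\infty$, equals the expectation of the pointwise infimum. For $t\in\mathbb T'$ it gives

$$e_t(p)=E\{L_t^*(\omega,E^t\Delta p_t,E^tp_t)\}+I_t[x]+E\{p_{t-1}\cdot x_{t-1}\}-E\{p_t\cdot x_t\}.\tag{2.3}$$

For finite $\mathbb T$ we also have

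$$e_0(p)=l^*(E^0p_0,-p_T)+I_0[x]+E\{p_T\cdot x_T\}-E\{p_0\cdot x_0\},\tag{2.4}$$

and the same holds on $\mathbb N$ with the entries involving $p_T$ deleted. These are expected gaps in Fenchel's inequality. Thus (a) and (b) hold if and only if all defects of $p$ vanish.

**PROPOSITION 1.** *Let $x$ be feasible, and let $\mathcal D$ be a linear space of processes containing those of finite support. For finitely supported disturbances $y$, define*

$$\Phi(y)=\inf_{d\in\mathcal D}\ \limsup_{N\to\infty}\sum_{|t|\le N}\big\{I_t(x_t^-+d_t^-+y_t,\,x_t+d_t)-I_t[x]\big\}.$$

*Suppose $\Phi(0)$ is finite and $\Phi$ is bounded above on $\{y\mid\|y_t\|\le\delta_t\text{ for all }t\}$ for some numbers $\delta_t>0$. Then there is a generalized costate $\pi$, with $\|\pi_t\|$ equal to the norm of its restriction to $Y_t$, such that*

$$\sum_t\langle\pi_t,y_t\rangle\le\Phi(y)-\Phi(0)\ \text{ for all }y,\qquad\sum_te_t(\pi)\le-\Phi(0).\tag{2.5}$$

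*Proof.* The function $\Phi$ is convex, finite at $0$, and less than $+\infty$ on an absorbing set. Its directional derivative at $0$ is therefore finite and sublinear. The Hahn–Banach theorem gives a linear functional satisfying the first inequality. Its components are bounded on the spaces $Y_t$, and we extend them with the same norms.

Choose $(u_t,v_t)\in\operatorname{dom}I_t$, equal to $(x_t^-,x_t)$ outside a finite set $F$. Put $d_t=v_t-x_t$ and $y_t=u_t-x_t^--d_t^-\in Y_t$. The first inequality yields

$$\sum_{t\in F}\big\{\langle\pi_t,u_t-x_t^-\rangle-\langle\pi_{t+1},v_t-x_t\rangle\big\}\le\sum_{t\in F}\big\{I_t(u_t,v_t)-I_t[x]\big\}-\Phi(0).$$

Taking suprema over the pairs and then over $F$ gives the second. □

## 3. NECESSARY CONDITIONS FOR OPTIMALITY

Fix a feasible process $x$. For $s\in\mathbb T'$, let

$$\mathcal Z_s=\{z\in X_{s-1}\mid z(\omega)\in\operatorname{cl}Z_s(\omega)\text{ a.s.}\}.$$

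A *continuation* of $z\in\mathcal Z_s$ is a sequence $z_t\in X_t$, for $t\ge s-1$ in $\mathbb T$, with $z_{s-1}=z$ and $I_t(z_{t-1},z_t)<\infty$ for all $t\ge s$. Its costs need not be summable. We measure its size by $r_t=1+\|z_t-x_t\|$.

**DEFINITION 1.** Let $\lambda>1$. The *recourse condition* $(R_\lambda)$ holds at $x$ if, for every $s\in\mathbb T'$, the multifunction $\operatorname{cl}Z_s$ is $\mathcal G_{s-1}$-measurable and each $z$ in a weak\* dense subset of $\mathcal Z_s$ has a continuation with

$$\liminf_{t\to\infty}\lambda^{-t}r_t=0.\tag{3.1}$$

The stronger condition $(R_\Sigma)$ is defined in the same way, with (3.1) replaced by

$$\sum_{t\ge s}1/r_t=\infty.\tag{3.2}$$

For finite $\mathbb T$, requirements (3.1) and (3.2) are omitted.

**DEFINITION 2.** The problem is *robustly feasible at $x$*, with constants $0<\varepsilon<M$ and cost margins $g_t\ge0$, if every disturbance $y$ with $\sup_t\|y_t\|\le\varepsilon$ admits a process $\bar x$ such that

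$$\|\bar x_t-x_t\|\le M,\qquad I_t(\bar x_t^-+y_t,\bar x_t)\le I_t[x]+g_t\qquad(t\in\mathbb T).\tag{3.3}$$

We then say that $\bar x$ *absorbs* $y$.

Put $\kappa=\varepsilon/(2M)$. A *weight* is a sequence $w_t>0$ with $|w_t-w_{t-1}|\le\kappa w_t$ for all $t\in\mathbb T$. Here $w_{-1}=w_T$ for finite $\mathbb T$, and $w_{-1}=w_0$ for $\mathbb T=\mathbb N$.

**THEOREM 2.** *Suppose the problem is robustly feasible at the feasible process $x$, with tempered margins $g_t$, and that $(R_\lambda)$ holds at $x$ for*

$$\lambda=\frac{M}{M-\varepsilon}.\tag{3.4}$$

*Then $x$ is minimal if and only if there is a costate $p$, with $E|p_t|$ tempered, satisfying (a) and (b) of Theorem 1. This costate can be chosen so that, for all weights $w$ simultaneously,*

$$\sum_{t\in\mathbb T}w_tE|p_{t-1}|\le\frac2\varepsilon\sum_{t\in\mathbb T}w_tg_t.\tag{3.5}$$

The weight $w\equiv1$ shows that summable margins give $\sum E|p_t|<\infty$, and hence the transversality relation $E|p_t|\to0$ at infinity. Another weight is $w_t=(1+\kappa)^{-\operatorname{dist}(s,t)}$, with distance measured modulo $T+1$ for finite $\mathbb T$. It gives

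$$E|p_{s-1}|\le\frac2\varepsilon\sum_t(1+\kappa)^{-\operatorname{dist}(s,t)}g_t\le\frac{10M}{\varepsilon^2}\sup_tg_t,$$

whatever the horizon.

Definition 2 permits equality dynamics. On $\mathbb N$, consider $x_t=Ax_{t-1}+Bc_t+\xi_t$ with control $c_t$, and suppose $A+BF$ has spectral radius less than one. A disturbance is absorbed by adding to a reference path the solution of $d_t=(A+BF)(d_{t-1}+y_t)$, $d_0=0$. States and controls change by $O(\varepsilon)$, so it suffices to have cost bounds on a uniform neighborhood of the reference states and controls, with the reference path at bounded distance from $x$. In contrast, (H2) fails unless $B$ is surjective.

Before proving Theorem 2, we relate its hypotheses to those of [16].

**PROPOSITION 2.** *Under (H1), every $z\in\mathcal Z_s$ with $\|z\|\le\rho$ has a continuation with*

$$\|z_t\|\le\rho_t,\qquad\text{where }\rho_{s-1}=\rho,\quad\rho_t=\psi_t(\rho_{t-1}).\tag{3.6}$$

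*Under (H2), the problem is robustly feasible at every bounded feasible $x$, with*

$$\varepsilon=\delta/2,\qquad M=\delta+\sup_t\|\hat x_t-x_t\|,\qquad g_t=(E\alpha_t-I_t[x])^+.$$

*Here $\alpha_0=I_0[\hat x]$ if $\mathbb T\ne\mathbb Z$.*

*Proof.* The upper bounds in (H1) and lower semicontinuity make $\operatorname{dom}f_t(\omega,\cdot,\cdot)$ closed almost surely. The bounds $\psi_t$ then make $Z_t(\omega)$ closed almost surely. Given $z_{t-1}$, consider

$$\omega\mapsto\operatorname{cl}\operatorname{dom}f_t(\omega,z_{t-1}(\omega),\cdot)\,\cap\,\operatorname{cl}Z_{t+1}(\omega)\,\cap\,\{v\mid|v|\le\rho_t\}.$$

This multifunction is closed-valued, $\mathcal G_t$-measurable [17, 14.11, 14.28, 14.45] and almost surely nonempty. It has a measurable selection $z_t$ [17, 14.6], and $I_t(z_{t-1},z_t)<\infty$ by (H1). Induction gives (3.6).

Under (H2), the process $\hat x$ absorbs every disturbance of size at most $\delta/2$ if $\mathbb T$ is infinite. If $\mathbb T$ is finite, replace its last component by $\hat x_T-y_0$. □

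**COROLLARY.** *Assume (H1) and (H2), and let $x$ be bounded and feasible with $(E\alpha_t-I_t[x])^+$ tempered. If $\mathbb T$ is infinite, assume that each sequence in (3.6) satisfies $\liminf_{t\to\infty}\rho_t^{1/t}\le1$. Then the conclusions of Theorem 2 hold.*

This follows from Proposition 2 and Theorem 2. For finite $\mathbb T$ it is [16, Theorem 5], with the additional estimate (3.5). Note also that (H1) with $\psi_t(\rho)\le\rho+C$ gives $(R_\Sigma)$ at every bounded feasible process. This covers recourse by uniformly bounded increments.

The next proposition splits a generalized costate. The functional $\sigma_t^s$ is the portion of the singular part of $\pi_t$ that first appears in period $s$.

**PROPOSITION 3.** *Let $\pi$ be a generalized costate with finite defects at $x$. There are a costate $p$, numbers $c_t\ge0$, and functionals $\sigma_t^s\in X_t^*$ for $s\le t$ in $\mathbb T'$, with the following properties. Put $\sigma^s_{T+1}=0$ for finite $\mathbb T$, and*

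$$h_t^s=\sup_{(u,v)\in\operatorname{dom}I_t}\big\{\langle\sigma_t^s,u-x_{t-1}\rangle-\langle\sigma_{t+1}^s,v-x_t\rangle\big\}\ge0.\tag{3.7}$$

i) *$E|p_{t-1}|\le\|\pi_t\|$ for $t\in\mathbb T$, and $\sum_{s\le t}\|\sigma_t^s\|\le\|\pi_t\|$ for $t\in\mathbb T'$.*

ii) *$c_t+\sum_{s\le t}h_t^s\le e_t(\pi)$ for $t\in\mathbb T'$. If $\mathbb T\ne\mathbb Z$, then $e_0(p)=e_0(\pi)$.*

iii) *Let $s\in\mathbb T'$. Suppose $\operatorname{cl}Z_s$ is $\mathcal G_{s-1}$-measurable and each $z$ in a weak\* dense subset of $\mathcal Z_s$ has a continuation which, if $\mathbb T$ is infinite, satisfies*

$$\liminf_{N\to\infty}\langle\sigma_{N+1}^s,z_N-x_N\rangle\le0.\tag{3.8}$$

*Then $e_s(p)\le c_s+\sum_{t\ge s}h_t^s$.*

*Proof.* The Yosida–Hewitt theorem [18] associates with each $\varphi\in X_t^*$ a unique integrable, $\mathcal G_t$-measurable *density* $a$ with the following property. There are decreasing sets $B_k\in\mathcal G_t$ with $\mu(B_k)\to0$ such that $\langle\varphi,u\rangle=E\{a\cdot u\}$ whenever $u$ vanishes on some $B_k$.

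For $t\in\mathbb T'$, let $a_t$ be the density of $\pi_t$. For $t\in\mathbb T$, let $b_t$ be the density of the restriction of $\pi_{t+1}$ to $X_t$. Choose decreasing sets $B_k^t\in\mathcal G_t$, $k\ge1$, that serve for both functionals and satisfy $\mu(B_k^t)\le2^{-k}$. For $k>s$ define

$$A_k^s=\bigcup_{r\in\mathbb T,\ r\le s}B^r_{k-r}\quad(s\in\mathbb T),\qquad D_k^s=A_k^s\setminus A_k^{s-1}\quad(s\in\mathbb T').$$

The sets $A_k^s$ belong to $\mathcal G_s$, increase with $s$, decrease with $k$, and have measure at most $2^{s+1-k}$. Put

$$\langle\sigma_t^s,u\rangle=\lim_k\langle\pi_t,1_{D_k^s}u\rangle\qquad(u\in X_t).\tag{3.9}$$

This limit exists, because for any decreasing sets $A_k\in\mathcal G_t$ we have

$$\sum_k|\langle\pi_t,1_{A_k\setminus A_{k+1}}u\rangle|\le\|\pi_t\|\,\|u\|.$$

Applied to $\pi_{T+1}$, formula (3.9) gives $0$, in agreement with our convention.

For $u,v\in X_t$, the choice of the sets gives

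$$\langle\pi_t,1_{\Omega\setminus A_k^t}u\rangle\to E\{a_t\cdot u\},\qquad\langle\pi_{t+1},1_{\Omega\setminus A_k^t}v\rangle\to E\{b_t\cdot v\}.\tag{3.10}$$

Let $q_s=b_{s-1}-E^{s-1}a_s$. Since $1_{D_k^s}=1_{\Omega\setminus A_k^{s-1}}-1_{\Omega\setminus A_k^s}$, it follows that

$$\langle\sigma_s^s,z\rangle=E\{q_s\cdot z\}\qquad(z\in X_{s-1}).\tag{3.11}$$

Define

$$p_{t-1}=-(a_t+q_t)\qquad(t\in\mathbb T'),$$

and $p_T=-\pi_0$ for finite $\mathbb T$. Then $E^tp_t=-b_t$ for all $t$.

If $\mathbb T\ne\mathbb Z$, the finiteness of $e_0(\pi)$ forces $\pi_1$ to vanish on the elements of $X_0$ with mean zero. Hence $b_0$ is constant and represents $\pi_1$ on all of $X_0$. Thus $p$ is a costate, and $e_0(p)=e_0(\pi)$ in this case.

For fixed $t\in\mathbb T'$ and $k>t$, the sets $\Omega\setminus A_k^t$ and $D_k^s$, $s\le t$, are disjoint. Paste elements of the unit ball of $X_t$ on finitely many of them, apply $\pi_t$, and let $k\to\infty$. This gives

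$$E|a_t|+\sum_{s\le t}\|\sigma_t^s\|\le\|\pi_t\|.$$

By (3.11), $E|q_t|\le\|\sigma_t^t\|$, and (i) follows.

Next put

$$c_t=\sup_{(u,v)\in\operatorname{dom}I_t}\big\{E\{a_t\cdot(u-x_{t-1})-b_t\cdot(v-x_t)\}-I_t(u,v)+I_t[x]\big\}.$$

Take $(u,v)$ and finitely many pairs $(u^s,v^s)$ in $\operatorname{dom}I_t$. Form the pair equal to $(u,v)$ off $A_k^t$, to $(u^s,v^s)$ on the corresponding $D_k^s$, and to $(x_{t-1},x_t)$ elsewhere. It belongs to $\operatorname{dom}I_t$, and its cost tends to $I_t(u,v)$ by dominated convergence. Insert it in (2.2) and pass to the limit by (3.9) and (3.10). Taking suprema independently over the chosen pairs proves (ii).

Finally, let $z$ have a continuation as in (iii). Summing (3.7) along it and using (3.11), we get

$$E\{q_s\cdot(z-x_{s-1})\}\le\sum_{t=s}^Nh_t^s+\langle\sigma_{N+1}^s,z_N-x_N\rangle.$$

Take $N=T$, or use (3.8). The left side is then at most $\sum_{t\ge s}h_t^s$, and weak\* density extends this bound to all $z\in\mathcal Z_s$. Both $q_s$ and $\operatorname{cl}Z_s$ are $\mathcal G_{s-1}$-measurable, so the interchange rule gives

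$$E\Big\{\sup_{u\in\operatorname{cl}Z_s(\omega)}q_s\cdot(u-x_{s-1})\Big\}\le\sum_{t\ge s}h_t^s.$$

Every $(u,v)\in\operatorname{dom}I_s$ has $u\in Z_s$ almost surely. The expressions maximized in $e_s(p)$ and in $c_s$ differ by $E\{q_s\cdot(u-x_{s-1})\}$, so (iii) follows. □

It remains to verify (3.8). Robust feasibility does this by forcing each singular piece to decay.

**PROPOSITION 4.** *Suppose the problem is robustly feasible at $x$ and $(R_\lambda)$ holds with $\lambda$ as in (3.4). If all defects of $\pi$ vanish and $\|\pi_t\|$ is tempered, then the costate of Proposition 3 satisfies (a) and (b).*

*Proof.* By (ii), all $c_t$ and $h_t^s$ vanish, and so does $e_0(p)$ if $\mathbb T\ne\mathbb Z$. It suffices to show that (iii) applies for every $s$. This is immediate for finite $\mathbb T$, so let $\mathbb T$ be infinite and fix $s$.

For $t\ge s$, let $\nu_t$ be the norm of $\sigma_t^s$ on $Y_t$, and put $\varepsilon_t=\varepsilon(1-2^{s-t-1})\ge\varepsilon/2$. Choose $y_t\in Y_t$ with

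$$\|y_t\|\le\varepsilon,\qquad\langle\sigma_t^s,y_t\rangle\ge\varepsilon_t\nu_t,$$

and set $y_t=0$ for $t<s$. Let $\bar x$ absorb $y$, and put $m_t=\langle\sigma_t^s,x_{t-1}-\bar x_{t-1}\rangle$. Testing $h_t^s=0$ at $(\bar x_{t-1}+y_t,\bar x_t)$, and using $X_{t-1}\subset Y_t$, we obtain

$$m_{t+1}+\varepsilon_t\nu_t\le m_t,\qquad|m_t|\le M\nu_t.\tag{3.12}$$

If some $m_t$ were negative, (3.12) would give $m_{j+1}\le(1+\kappa)m_j<0$ for all $j\ge t$. This is impossible, since $|m_j|\le M\|\pi_j\|$ is tempered. Hence every $m_t\ge0$, and (3.12) gives

$$m_{t+1}\le(1-\varepsilon_t/M)m_t,\qquad\nu_t\le2m_t/\varepsilon.$$

The product $\prod_{t\ge s}\lambda(1-\varepsilon_t/M)$ converges, so $\nu_t=O(\lambda^{-t})$. Since

$$|\langle\sigma^s_{N+1},z_N-x_N\rangle|\le\nu_{N+1}r_N,$$

condition (3.1) implies (3.8). □

*Proof of Theorem 2.* Sufficiency is Theorem 1. Let $x$ be minimal, and define $\Phi$ as in Proposition 1 with $\mathcal D$ the exponentially decaying processes. Then $\Phi(0)=0$.

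Let $w\le1$ be an exponentially decaying weight, such as $(1+\kappa)^{-\operatorname{dist}(0,t)}$. We claim that

$$\Phi(y)\le\sum_tw_tg_t<\infty\qquad\text{if }\|y_t\|\le\varepsilon w_t/2\text{ for all }t.\tag{3.13}$$

Start with $\eta_t^1=2y_t/w_t$. Given a disturbance $\eta^k$ of size at most $\varepsilon$, choose $d^k$ so that $x+d^k$ absorbs it, and put

$$\eta_t^{k+1}=2\Big(\frac{w_{t-1}}{w_t}-1\Big)(d^k)_t^-.$$

This is again a disturbance, of size at most $2\kappa M=\varepsilon$. It satisfies

$$w_t\big((d^k)^-_t+\eta^k_t\big)=w_{t-1}(d^k)^-_t+w_t\big(\eta_t^k-\tfrac12\eta_t^{k+1}\big).$$

Combine the absorbing pair in (3.3) with $(x_t^-,x_t)$, using the coefficients $w_t$ and $1-w_t$. Convexity gives

$$I_t\Big(x_t^-+w_{t-1}(d^k)_t^-+w_t\big(\eta_t^k-\tfrac12\eta_t^{k+1}\big),\ x_t+w_td_t^k\Big)\le I_t[x]+w_tg_t.$$

Now average over $k\ge1$ with coefficients $2^{-k}$. This is allowed because the arguments are bounded and the level sets of $I_t$ are closed and convex. The terms in $\eta$ telescope to $w_t\eta_t^1/2=y_t$. With $d_t=w_t\sum_k2^{-k}d_t^k$, we get

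$$I_t(x_t^-+d_t^-+y_t,\,x_t+d_t)\le I_t[x]+w_tg_t.$$

Since $\|d_t\|\le Mw_t$, we have $d\in\mathcal D$, and (3.13) is proved.

Proposition 1 now supplies a generalized costate $\pi$ with zero defects. By (2.5) and (3.13),

$$\sum_tw_t\|\pi_t\|\le\frac2\varepsilon\sum_tw_tg_t\tag{3.14}$$

for every exponentially decaying weight; the restriction $w\le1$ is removed by scaling. For finite $\mathbb T$ this covers all weights. For infinite $\mathbb T$, the minimum of two weights is a weight. Apply (3.14) to $\min\{w_t,\,j(1+\kappa)^{-|t|}\}$ and let $j\to\infty$ to obtain it for an arbitrary weight $w$.

The weights $\theta^{|t|}$, with $\theta$ close to $1$, show that $\|\pi_t\|$ is tempered. Proposition 4 gives a costate satisfying (a) and (b). Proposition 3(i) shows that $E|p_t|$ is tempered and turns (3.14) into (3.5). □

## 4. THE DUAL PROBLEM

Let $\mathbb T$ be finite or $\mathbb N$. Assume that for every $\rho>0$ there are numbers $\gamma_t\ge0$ such that

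$$\sum_t\gamma_t<\infty,\qquad I_t(u,v)\ge-\gamma_t\quad\text{for }t\in\mathbb T',\ \|u\|,\|v\|\le\rho.\tag{4.1}$$

The following problem is then well defined:

$(P)$ minimize $J(x)=\sum_tI_t[x]$ over all bounded processes.

Its dual, modeled on [16, Section 5], is

$(P^*)$ maximize $-K(p)$ over all costates with $\sum_tE|p_t|<\infty$, where

$$K(p)=l^*(E^0p_0)+\sum_{t\in\mathbb T'}E\{L_t^*(\omega,E^t\Delta p_t,E^tp_t)\}.$$

For finite $\mathbb T$, the first term is $l^*(E^0p_0,-p_T)$. If $x$ is bounded and $J(x)<\infty$, summing (2.3) and (2.4) shows that $K(p)$ is well defined and

$$J(x)+K(p)=\sum_te_t(p)\ge0.\tag{4.2}$$

**THEOREM 3.** *Assume (4.1) and $\inf(P)>-\infty$. Let $x$ be a bounded process with $J(x)<\infty$ at which the problem is robustly feasible with $\sum g_t<\infty$. Then $\inf(P)=\max(P^*)$ in each of the following cases:*

1. *$x$ solves $(P)$, and $(R_\lambda)$ holds at $x$ with $\lambda$ as in (3.4);*
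2. *$(R_\Sigma)$ holds at $x$, whether or not $(P)$ has a solution.*

*Proof of Theorem 3.* In the first case $x$ is minimal. Theorem 2 with $w\equiv1$ gives a costate admissible for $(P^*)$ with zero defects, and (4.2) completes the argument.

In the second case, apply Proposition 1 with $\mathcal D$ the bounded processes. Here $\Phi(0)=\inf(P)-J(x)$, and $\Phi(y)\le\sum g_t$ when $\sup_t\|y_t\|\le\varepsilon$. We obtain $\pi$ with

$$\sum_t\|\pi_t\|<\infty,\qquad\sum_te_t(\pi)\le J(x)-\inf(P).$$

Apply Proposition 3. By (i), the costate $p$ is admissible for $(P^*)$, and $\sum_N\|\sigma_{N+1}^s\|<\infty$ for each $s$. If $\sum1/r_N=\infty$, it follows that $\liminf_Nr_N\|\sigma_{N+1}^s\|=0$. Thus (iii) applies. Interchanging sums of nonnegative terms gives

$$\sum_{s\in\mathbb T'}e_s(p)\le\sum_{s\in\mathbb T'}\Big(c_s+\sum_{t\ge s}h_t^s\Big)=\sum_{t\in\mathbb T'}\Big(c_t+\sum_{s\le t}h_t^s\Big)\le\sum_{t\in\mathbb T'}e_t(\pi).$$

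Also $e_0(p)=e_0(\pi)$. By (4.2), $-K(p)\ge\inf(P)$. The reverse inequality holds for every admissible costate, again by (4.2). □

## 5. THE STATIONARY PROBLEM

Let $\mathbb T=\mathbb Z$, and let $\tau$ be an invertible, bimeasurable, measure-preserving transformation of $\Omega$. Suppose that

$$\mathcal G_t=\tau^{-t}\mathcal G_0,\qquad L_t(\omega,\cdot,\cdot)=L_0(\tau^t\omega,\cdot,\cdot).$$

Write $Uu=u\circ\tau$. A process or costate is *stationary* if each component is the image under $U$ of the preceding one. Consider the problems

$(P_{\rm st})$ minimize $I_0[x]$ over stationary processes;

$(P_{\rm st}^*)$ maximize $-E\{L_0^*(\omega,E^0\Delta p_0,E^0p_0)\}$ over stationary costates.

For stationary $p$ and stationary feasible $x$, the last two terms of (2.3) cancel. Hence $e_0(p)\ge0$ is the difference between the two objective values.

**THEOREM 4.** *Assume $\inf(P_{\rm st})>-\infty$. Let $x$ be a stationary feasible process at which the problem is robustly feasible with $g_t\equiv g$. Then $\inf(P_{\rm st})=\max(P_{\rm st}^*)$ in each of the following cases:*

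1. *$x$ solves $(P_{\rm st})$, and $(R_\lambda)$ holds at $x$ with $\lambda$ as in (3.4);*
2. *$(R_\Sigma)$ holds at $x$.*

*In the first case, $x$ satisfies (b) with a stationary costate such that $E|p_0|\le g/\varepsilon$.*

*Proof of Theorem 4.* For $y\in Y_0$ put

$$\Psi(y)=\inf_{v\in X_0}I_0(U^{-1}v+y,v).$$

This function is convex, and $\Psi(0)=\inf(P_{\rm st})$. We first show that $\Psi(y)\le I_0[x]+g$ when $\|y\|\le\varepsilon$.

Let $\bar x$ absorb the disturbance $(U^ty)_t$, and put $v_t=U^{-t}\bar x_t$. All pairs $(v_{t-1},v_t)$ belong to

$$\{(v',v)\in X_0^2\mid\|v'-x_0\|\le M,\ \|v-x_0\|\le M,\ I_0(U^{-1}v'+y,v)\le I_0[x]+g\}.$$

This set is convex, closed and bounded in $\mathcal L^2$, hence weakly compact. The average of the pairs over $t=1,\dots,N$ has components differing by at most $2M/N$. A weak cluster point therefore has the form $(v,v)$, which proves the bound.

It follows that $\Psi$ has a subgradient $\pi_0$ at $0$ with

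$$\|\pi_0\|\le\big(I_0[x]+g-\Psi(0)\big)/\varepsilon.$$

Extend it to $X_0$ with the same norm, and define $\langle\pi_t,u\rangle=\langle\pi_0,U^{-t}u\rangle$. For $(u,v)\in\operatorname{dom}I_0$, the subgradient inequality at $y=u-U^{-1}v$ gives

$$I_0(u,v)\ge\Psi(0)+\langle\pi_0,u\rangle-\langle\pi_1,v\rangle.$$

Since $\langle\pi_0,x_{-1}\rangle=\langle\pi_1,x_0\rangle$, we conclude that

$$e_t(\pi)=e_0(\pi)\le I_0[x]-\inf(P_{\rm st})\quad\text{for all }t.\tag{5.1}$$

In the proof of Proposition 3, choose $B_k^t=\tau^{-t}B_k^0$. Then $A_{k+1}^{s+1}=\tau^{-1}A_k^s$. The resulting costate $p$ is stationary, and $\|\sigma_t^s\|$ and $h_t^s$ depend only on $t-s$.

In the first case the defects in (5.1) vanish. Proposition 4 gives (b), hence $e_0(p)=0$, and Proposition 3(i) gives $E|p_0|\le g/\varepsilon$.

In the second case,

$$\sum_{t\ge0}\|\sigma_t^0\|=\sum_{s\le0}\|\sigma_0^s\|\le\|\pi_0\|.$$

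As in Theorem 3, condition $(R_\Sigma)$ now allows us to use (iii). Therefore

$$e_0(p)\le c_0+\sum_{t\ge0}h_t^0=c_0+\sum_{s\le0}h_0^s\le e_0(\pi).$$

By (5.1), the dual value of $p$ is at least $\inf(P_{\rm st})$, and weak duality gives equality. □

## 6. SHARPNESS OF THE RECOURSE RATES

Given numbers $\rho_t\ge1$, $t\in\mathbb N$, let $\mathcal C(\rho)$ be the class of problems $(P)$ on $\mathbb N$ such that:

- (4.1), (H1) and (H2) hold, with $\sum_tE|\alpha_t|<\infty$;
- the infimum is finite;
- for each $s\geq1$, every $z\in\mathcal Z_s$ has a continuation with $\|z_t\|=O(\rho_t)$.

**THEOREM 5.**

1. *Every solution of every problem in $\mathcal C(\rho)$ satisfies (a) and (b) with some costate if and only if $\liminf_t\rho_t^{1/t}=1$.*
2. *Every problem in $\mathcal C(\rho)$ has $\inf(P)=\max(P^*)$ if and only if $\sum_t1/\rho_t=\infty$.*
3. *For every value $\lambda>1$ in (3.4), Theorem 2 and the first cases of Theorems 3 and 4 become false if (3.1) is replaced by $r_t=O(\lambda^t)$.*

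Both counterexamples below have a constraint that is induced only by the entire future. The mechanism is that of the natural debt limit in consumption theory [1].

*Proof of Theorem 5.* The "if" assertions follow from Proposition 2 together with Theorem 2, applied at the solution, and Theorem 3, applied at $\hat x$.

*Failure of the Euler–Lagrange relation.* Fix $\lambda>1$ and put $\beta=1/\lambda$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and let $\mathcal G_t=\sigma(\xi_1,\dots,\xi_t)$. Take $n=1$, $l=0$ and

$$f_t(\omega,u,v)=\begin{cases}\beta^t(v-1)^2&\text{if }v\ge\lambda u-\xi_t(\omega),\\+\infty&\text{otherwise.}\end{cases}$$

Here $Z_t=\mathbb R$, and (4.1) and (H1) hold. Every state has the continuation $z_t=\lambda z_{t-1}$, of size $O(\lambda^t)$. Condition (H2) holds with $\hat x\equiv-1$, $\delta=1-1/\lambda$ and $\alpha_t=16\beta^t$.

Suppose a feasible process has $\mu(x_s>2\eta)>0$ for some $s$ and $\eta>0$. For each $k$, independence shows that with positive probability we also have $\xi_{s+1},\dots,\xi_{s+k}\le(\lambda-1)\eta$. On that event,

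$$x_{s+k}-\eta\ge\lambda^k(x_s-\eta)\ge\lambda^k\eta.$$

Thus every bounded feasible process is nonpositive, and $x\equiv0$ solves $(P)$. Allowing unbounded processes would not change this. Once a path exceeds $1/(\lambda-1)$, it grows at least like a multiple of $\lambda^t$ and has infinite cost.

At $(0,0)$ the constraint is almost surely inactive. Relation (2.1) therefore requires both $p_{t-1}=0$ and $E^tp_t=-2\beta^t$ for all $t\ge1$, which is impossible. If $\liminf\rho_t^{1/t}>1$, choose $\lambda>1$ below this limit. The example then belongs to $\mathcal C(\rho)$, which proves assertion 1.

The same problem is robustly feasible at $x\equiv0$ with $M=1$, $\varepsilon=1-1/\lambda$ and $g_t=3\beta^t$, because the constant process $-1$ absorbs every disturbance of that size. For these constants $M/(M-\varepsilon)=\lambda$. A dual solution with no gap would satisfy (b) by (4.2), so assertion 3 follows for Theorems 2 and 3. For Theorem 4, take $\beta=1$, a two-sided sequence $(\xi_t)$ with its natural filtration, and the shift $\tau$. The same argument shows that $x\equiv0$ solves $(P_{\rm st})$ and has no costate satisfying (b).

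*Failure of dual attainment.* Suppose $S=\sum_{t\ge1}1/\rho_t<\infty$. Changing one term does not alter the class, so assume $\rho_0=1$. Let $\Omega=(0,1)$ with Lebesgue measure, let $\mathcal G_0$ be trivial, and let $\mathcal G_t$ be the Borel field for $t\ge1$. Put $\xi_1(\omega)=\omega$ and $\xi_t=0$ for $t\ge2$. Take $n=1$, $l(a)=-a$, and let $f_t$ be the indicator of the constraint

$$\frac u{\rho_{t-1}}-\frac v{\rho_t}\le\frac{1+\xi_t}{\rho_t}.$$

Conditions (4.1) and (H1) hold, and (H2) holds with $\hat x\equiv-1/4$, $\delta=1/4$ and $\alpha_t=0$. Every state has the continuation $z_t=z\rho_t/\rho_{s-1}$.

For a bounded feasible process, sum the constraints over $t$. Since $\rho_t\to\infty$, we get $x_0\le S+\xi_1/\rho_1$ almost surely. As $x_0$ is constant, $x_0\le S$. Conversely, for $0\le x_0<S$ the process

$$x_t=\rho_t\Big(x_0-\sum_{j=1}^t1/\rho_j\Big)^+$$

is feasible and eventually zero. Hence $\inf(P)=-S$, and the problem belongs to $\mathcal C(\rho)$.

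The conjugates in $K$ are support functions of half-planes, and $l^*$ is the indicator of $\{-1\}$. Thus $K(p)<\infty$ forces $p_t=-\zeta/\rho_t$ for all $t$, with a single random variable $\zeta\ge0$ satisfying $E\zeta=1$. Then

$$K(p)=S+E\{\zeta\xi_1\}/\rho_1>S.$$

No costate attains the value $\inf(P)$, and assertion 2 is proved. □
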